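# Cyclic Rounding for the Budget Version of the Discrete Time-Cost Tradeoff Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Skutella's approximation theorems for the BUDGET PROBLEM of discrete projects with explicitly listed alternatives. They follow from one rounding rule: label the time slots of a relaxed schedule cyclically, and let the label at which an activity ends decide whether it is shortened. If all durations lie in $\{0,1,2\}$, this yields a realization within the budget of duration at most $\lceil\frac32T_{opt}\rceil$, where $T_{opt}$ is the optimum. For arbitrary non-negative rational durations it yields a strongly polynomial algorithm with performance guarantee $\ln\ell+3$, where $\ell$ is the ratio of the largest to the smallest positive duration. The only outside tool is a minimum cost flow algorithm, which solves the linear relaxation.

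**key words:** time-cost tradeoff, approximation algorithm, project scheduling, LP rounding

## 1 Introduction

We describe a *discrete project* by its *edge diagram*, an acyclic directed graph $(V,J)$ without isolated vertices whose edges are the *activities*. Parallel edges are allowed. Each activity comes with an explicit finite list of *alternatives*, which are pairs of a duration and a cost, both non-negative rationals. Any partial order on the activities can be expressed in this way by adding polynomially many dummy activities of duration and cost zero.

A *realization* selects one alternative for every activity. Its *cost* is the sum of the selected costs, and its *duration* is the length of a longest path under the selected durations. We study the

> BUDGET PROBLEM: Given a budget $B$ that suffices for at least one realization, minimize the duration over all realizations of cost at most $B$.

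We write $T_{opt}$ for this minimum and $n$ for the total number of alternatives, including those of dummy activities. We assume that some duration is positive, and denote by $\ell$ the ratio of the largest to the smallest positive duration.

For linear costs the tradeoff between time and cost is a network flow problem (Fulkerson, 1961; Kelley, 1961), whereas the discrete problem is *NP*-hard (De et al., 1997). Skutella (1998) gave two approximation results for the BUDGET PROBLEM.

- For durations in $\{0,1,2\}$, he obtains duration at most $\lceil\frac32T_{opt}\rceil$ in time $O(n^3\log n)$ (his Theorem 5.1). The proof rounds a linear relaxation, reinvests the savings through a second linear project, and uses the convexity of the tradeoff curve.
- For arbitrary durations, with $\lambda=\lfloor\log_2\ell\rfloor$, he obtains the guarantees $2(\lambda+1)$ and $\frac32\lambda+3$ in strongly polynomial time (his Theorems 6.1 and 6.4). The proof splits the project into duration classes, computes a tradeoff curve for each class, and distributes the budget among them. For the second guarantee, the classes are paired and each pair is treated by the algorithm for durations in $\{0,1,2\}$.

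We know of no simpler proof in the literature. Later work, such as Svensson (2012) and Daboul et al. (2020), concerns the version in which the deadline is fixed and the cost is minimized.

We derive all three theorems from a single rounding lemma, which is applied to the project as a whole. Duration classes, tradeoff curves, reinvestment and the distribution of the budget are no longer needed. The bounds also improve. For durations in $\{0,1,2\}$ the running time drops to $O(n^2\log^3n)$. For arbitrary durations the guarantee is less than $\ln\min\{\ell,n\}+3$, and for every $\ell$ it is at least as good as both of Skutella's.

Several ingredients are borrowed. The normal form, the relaxation and the use of its integral solutions are from Skutella (1998). So is rounding at a random threshold: his Theorem 7.2 applies one common threshold to all activities and bounds cost and duration in expectation, the latter by an integral similar to ours. Thresholds that are individually uniform, but coordinated so that every outcome is acceptable, are used by Daboul et al. (2020), following Lovász (1975) and Aharoni et al. (1996). There they are attached to the layers of the partial order. Averaging over offsets is the shifting technique of Hochbaum and Maass (1985) and Baker (1994), and the scaling in Section 5 is familiar from the knapsack problem (Ibarra and Kim, 1975). Our contribution is to attach the thresholds cyclically to the *time slots* of the relaxed schedule. Every offset then gives a short realization, so we are free to take the cheapest one.

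Section 2 sets up the relaxation, and Section 3 proves the rounding lemma. Sections 4 and 5 apply it to durations in $\{0,1,2\}$ and to arbitrary durations.

## 2 Discrete Projects and Their Linear Relaxation

A project is in *normal form* if each activity $j$ has a *length* $k_j\ge0$, which is free of charge, and can be *shortened* to $0$ at a price $c_j\ge0$. A realization is then the set $S\subseteq J$ of shortened activities, with cost $c(S)=\sum_{j\in S}c_j$. We write $t_k(S)$ for its duration, and abbreviate other sums over sets of activities as we do for $c$.

Every project can be put in this form. Discard dominated alternatives. Subtract the smallest cost of each activity from all its costs and from $B$. An activity now has durations $d_1<\dots<d_q$ with costs $\gamma_1>\dots>\gamma_q=0$. Replace it by $q$ parallel edges with lengths $d_1,\dots,d_q$ and prices
$$B+1,\quad \gamma_1-\gamma_2,\quad\dots,\quad\gamma_{q-1}-\gamma_q .$$
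Alternative $i$ is reproduced, at the same cost, by shortening edges $i+1,\dots,q$. Conversely, a set within the budget does not contain the first edge. If $i$ is the last edge it does not contain, the parallel edges take time $d_i$ and at least $\gamma_i$ is spent on them. The two instances are therefore equivalent. From now on we assume normal form, with $|J|\le n$.

We relax projects with integral lengths $p_j\ge0$, which will be either the $k_j$ or scaled versions of them. Let $J_+=\{j\in J\mid p_j>0\}$. For an integer $T\ge1$, define $B_{LP}(T)$ as the value of the linear program
$$
\begin{aligned}
\text{minimize}\quad&\sum_{j\in J_+}c_j\,(1-y_j/p_j)\\
\text{subject to}\quad&0\le y_j\le p_j,\quad \pi_v+y_j\le\pi_w&&\text{for } j=(v,w)\in J,\\
&0\le\pi_v\le T&&\text{for } v\in V.
\end{aligned}\tag{2.1}
$$
Here $y_j$ is the time granted to activity $j$, and $\pi_v$ is the time at which vertex $v$ is reached.

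**Lemma 2.1.** *Let the lengths $p_j\ge0$ and the deadline $T\ge1$ be integers.*

*a) If $t_p(S)\le T$, then $B_{LP}(T)\le c(S)$.*

*b) An integral optimal solution of (2.1) can be computed in strongly polynomial time $O(n^2\log^2n)$.*

*Proof.* For a), put $y_j=0$ on $S$ and $y_j=p_j$ elsewhere, and let $\pi_v$ be the largest $y$-length of a path ending in $v$.

Part b) is standard. The program is feasible and bounded. Substitute $y_j=\pi_w-\sigma_j$ for $j=(v,w)$, and add a variable representing time $0$. Each constraint now bounds the difference of two variables by an integer. Such a program is the dual of an uncapacitated minimum cost flow problem with a node for each variable and an arc for each constraint, the integer bounds being the arc costs. Orlin (1993) solves this problem on $N$ nodes and $M$ arcs in strongly polynomial time $O(N\log N\,(M+N\log N))$, and here $N,M=O(n)$. One shortest path computation in the residual network of an optimal flow yields an optimal dual solution (Ahuja et al., 1993, Chapter 9). It is integral because the arc costs are. □

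## 3 Rounding with Cyclic Thresholds

The relaxation pays the fraction $1-y_j/p_j$ of the price of activity $j$, so we can afford to shorten $j$ with this probability. To do so, we compare $y_j/p_j$ with a uniformly distributed threshold. A small threshold is dangerous, because it lets an activity keep a length much larger than $y_j$. We therefore let the threshold run cyclically through $0,\frac1T,\dots,\frac{T-1}T$ as time passes. Wherever the cycle starts, a path meets each value at most once. The procedure is stated in Figure 1.

> **Input:** a project with integral lengths $p$, an integer $T\ge1$.
> **Output:** a set of activities to be shortened.
>
> 1) Compute an integral optimal solution $(\pi,y)$ of (2.1).
> 2) For each offset $\theta\in\{0,\dots,T-1\}$, put $r_j:=(\pi_w+\theta)\bmod T$ for $j=(v,w)$, and
> $$S_\theta:=\{\,j\in J_+\mid r_j\ge T\,y_j/p_j\,\}.$$
> 3) Return a cheapest set $S_\theta$.

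Figure 1: Procedure CYCLIC-ROUNDING$(p,T)$.

**Lemma 3.1.** *Let $L,T\ge1$ be integers and $p_j\in\{0,\dots,L\}$ for all $j$. Let $S$ be the output of* CYCLIC-ROUNDING$(p,T)$. *Take any path, and let $Q$ be the set of its activities in $J_+\setminus S$. Then*

*a) $c(S)\le B_{LP}(T)$;*

*b) $|Q|\le T$ and $p(Q)\le(1+\ln L)\,T+L-1$;*

*c) if $L=2$, then $p(Q)\le\lceil\frac32T\rceil$.*

*Proof.* Choose $\theta$ uniformly at random. Each $r_j$ is then uniform on $\{0,\dots,T-1\}$, and for $j\in J_+$ exactly $\lceil Ty_j/p_j\rceil$ of these values are less than $Ty_j/p_j$. Hence $j\in S_\theta$ with probability at most $1-y_j/p_j$. The expected cost of $S_\theta$ is thus at most $B_{LP}(T)$, which proves a).

Now fix the offset with $S=S_\theta$. Give the time slot $i\in\{1,\dots,T\}$ the *label* $(i+\theta)\bmod T$, so that every label occurs exactly once. Each $j=(v,w)\in Q$ satisfies
$$0\le r_j<T\,y_j/p_j ,\tag{3.1}$$
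and hence $y_j\ge1$ by integrality. Let $j$ *own* the $y_j$ slots $\pi_w-y_j+1,\dots,\pi_w$, the last of which has label $r_j$. These slots lie in $(\pi_v,\pi_w]$, and $\pi$ is non-decreasing along the path, so no slot has two owners. In particular, $|Q|\le y(Q)\le T$.

At most one activity of $Q$ owns the slot with label $0$, and its length is at most $L$. For any other $j\in Q$, the labels of its slots increase without wrapping around, so each such label $r$ satisfies $1\le r\le r_j$. Spread the length $p_j$ evenly over these slots. By $y_j\ge1$ and (3.1), the slot with label $r$ receives
$$p_j/y_j\le\min\{L,\,T/r\}=:f(r).$$
Since $f$ is non-increasing and $f(T)=1$, we obtain b):
$$p(Q)\le L+\sum_{r=1}^{T-1}f(r)\le L-1+\int_0^Tf(r)\,dr=L-1+(1+\ln L)\,T .$$

Finally, let $L=2$. An activity $j\in Q$ with $p_j>y_j$ has $p_j=2$ and $y_j=1$, so $r_j<T/2$ by (3.1). The labels $r_j$, $j\in Q$, are distinct, so there are at most $\lceil T/2\rceil$ such activities. Hence $p(Q)\le y(Q)+\lceil T/2\rceil\le\lceil\frac32T\rceil$. □

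No rounding with property a) can avoid the logarithm or improve on c). Join $T$ bundles in series, each consisting of $L$ parallel activities of lengths $1,\dots,L$ and price $1$. The solution with all $y_j=1$ shows that $B_{LP}(T)\le T(L-H_L)$, where $H_L=\sum_{i=1}^L1/i$. A set of at most this cost leaves at least $H_LT$ activities unshortened. A bundle with $m$ unshortened activities takes time at least $m$, so the project takes time at least $\lceil H_LT\rceil$. This exceeds $T\ln L$, and it equals $\lceil\frac32T\rceil$ for $L=2$.

## 4 The BUDGET PROBLEM with Durations 0, 1, and 2

When the lengths are small integers, it suffices to round the relaxation at the first deadline that it can afford.

**Theorem 4.1.** *If all durations lie in $\{0,1,2\}$, a realization of cost at most $B$ and duration at most $\lceil\frac32T_{opt}\rceil$ can be computed in time $O(n^2\log^3n)$.*

*Proof.* Take $p=k$. If $c(J_+)\le B$, return $J_+$, which has duration $0$. Otherwise $T_{opt}\in\{1,\dots,2n\}$, and $B_{LP}(T_{opt})\le B$ by Lemma 2.1 a). Since $B_{LP}$ is non-increasing, binary search finds the smallest $T\in\{1,\dots,2n\}$ with $B_{LP}(T)\le B$, and we have $T\le T_{opt}$. By Lemma 3.1 a) and c), CYCLIC-ROUNDING$(p,T)$ returns a realization as required. The work consists of $O(\log n)$ applications of Lemma 2.1 b) and $O(nT)=O(n^2)$ operations for the offsets. □

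## 5 A Logarithmic Approximation for the BUDGET PROBLEM

For arbitrary durations, choose the unit of time so that all positive lengths lie in $[1,\ell]$. We guess the largest length $K$ that an optimal realization leaves unshortened, and shorten every longer activity at once. This keeps the additive term $L-1$ of Lemma 3.1 below $T$. The remaining lengths are scaled and rounded down to integers of size at most $n$, so that only $n^2$ deadlines have to be tried. Figure 2 gives the algorithm.

> **Input:** a project with lengths in $\{0\}\cup[1,\ell]$, a budget $B$.
> **Output:** a realization of cost at most $B$.
>
> 1) If the budget suffices to shorten all activities of positive length, do so and stop.
> 2) For each positive length $K$ in the project and each $T\in\{1,\dots,n^2\}$:
>    - put $F:=\{j\mid k_j>K\}$ and $u:=\max\{1,K/n\}$;
>    - put $p_j:=0$ for $j\in F$ and $p_j:=\lfloor k_j/u\rfloor$ for $j\notin F$;
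>    - compute $S:=$ CYCLIC-ROUNDING$(p,T)$ and record the candidate $F\cup S$.
> 3) Among the candidates of cost at most $B$, return one that minimizes $t_k$.

Figure 2: Algorithm SCALE-AND-ROUND.

We state its guarantee in terms of the increasing function $\rho(L):=\ln L+3-1/L$.

**Theorem 5.1.** *For every instance of the* BUDGET PROBLEM, *algorithm* SCALE-AND-ROUND *computes in strongly polynomial time a realization of cost at most $B$ and duration at most*
$$\rho\big(\min\{\lfloor\ell\rfloor,n\}\big)\cdot T_{opt}.$$
*With $\lambda=\lfloor\log_2\ell\rfloor$, this guarantee is at most $\min\{2(\lambda+1),\ \frac32\lambda+3\}$.*

*Proof.* Step 1 settles the case $T_{opt}=0$. Otherwise let $S^*$ be an optimal realization and $K$ the largest length outside $S^*$, so that $1\le K\le T_{opt}\le nK$. With $F$, $u$ and $p$ defined from this $K$, put
$$L:=\lfloor K/u\rfloor=\min\{\lfloor K\rfloor,n\},\qquad T:=\lfloor T_{opt}/u\rfloor .$$
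All $p_j$ are at most $L$, and $1\le L\le T\le n^2$. The algorithm therefore tries the pair $(K,T)$, and it is enough to examine the resulting candidate $F\cup S$.

We first bound its cost. We have $F\subseteq S^*$, and $p$ vanishes on $F$. Thus $t_p(S^*\setminus F)$ is an integer not exceeding $T_{opt}/u$, and so it is at most $T$. Lemmas 3.1 a) and 2.1 a) give
$$c(F\cup S)\le c(F)+B_{LP}(T)\le c(F)+c(S^*\setminus F)\le B .$$

To bound its duration, take any path. Let $R$ be the set of its activities outside $F\cup S$ with $k_j>0$, and let $Q=\{j\in R\mid p_j>0\}$, which is the set considered in Lemma 3.1. We have $|R|\le T$: if $u=1$, then $R=Q$, and if $u>1$, then $|R|\le n=L\le T$. Moreover, $k_j\le u(p_j+1)$ for $j\in R$, and $L\le T$ implies $L-1\le(1-1/L)T$. By Lemma 3.1 b), the path has length
$$k(R)\le u\big(p(Q)+|R|\big)\le u\big((2+\ln L)\,T+L-1\big)\le\rho(L)\,uT\le\rho(L)\,T_{opt}.$$
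Since $L\le\min\{\lfloor\ell\rfloor,n\}$, the guarantee follows.

The algorithm calls CYCLIC-ROUNDING at most $n^3$ times. Each call solves one flow problem and examines at most $n^2$ offsets. The integers $p_j\le n$ can be found by comparisons. Hence the running time is strongly polynomial.

For the last claim, note that $\lfloor\ell\rfloor<2^{\lambda+1}$. The guarantee is $\rho(1)=2$ for $\lambda=0$, and at most $\rho(3)<4$ for $\lambda=1$. For $\lambda\ge2$ it is less than $(\lambda+1)\ln2+3\le\frac32\lambda+3\le2(\lambda+1)$. □

## References

Aharoni, R., Holzman, R., and Krivelevich, M. (1996). On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica*, 16:149–174.

Ahuja, R. K., Magnanti, T. L., and Orlin, J. B. (1993). *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41:153–180.

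Daboul, S., Held, S., and Vygen, J. (2020). Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446.

De, P., Dunne, E. J., Ghosh, J. B., and Wells, C. E. (1997). Complexity of the discrete time-cost tradeoff problem for project networks. *Operations Research*, 45:302–306.

Fulkerson, D. R. (1961). A network flow computation for project cost curves. *Management Science*, 7:167–178.

Hochbaum, D. S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136.

Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468.

Kelley, J. E. (1961). Critical path planning and scheduling: Mathematical basis. *Operations Research*, 9:296–320.

Lovász, L. (1975). On minimax theorems of combinatorics (in Hungarian). *Matematikai Lapok*, 26:209–264.

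Orlin, J. B. (1993). A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41:338–350.

Skutella, M. (1998). Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research*, 23:909–929. Theorem numbers refer to Technical Report 514/1996, TU Berlin, revised November 1997.

Svensson, O. (2012). Hardness of vertex deletion and project scheduling. arXiv:1206.3408.
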